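\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The shape and the width of the distribution of the $m$-th longest run}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a random sequence with prescribed letter counts, we ask whether the distribution of the $m$-th longest run has a single peak and whether it narrows as $m$ grows. When the runs of one letter are ranked, the distribution is log-concave for every composition and every $m$. Its variance need not decrease with $m$, but the largest possible increase, over all pairs of ranks and all compositions of length $n$, tends to exactly $1/4$ as $n\to\infty$. When the runs of all letters are ranked together, the same limit holds if the letter proportions stay away from one. Unimodality, however, can fail under this ranking, already for two letters. The main tool is a log-concavity theorem for the order statistics of a discrete log-concave sample with a prescribed total.
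\end{abstract}

\section{Introduction}\label{S:intro}

A long run is evidence against randomness, but noise may cut it into several shorter ones. For this reason \citet{Kong} proposed tests based on the $m$-th longest run, and found its exact distribution under two definitions. In the first, the runs of each letter type are ranked separately. In the second, all runs are ranked together. For a binary sequence with letter counts $(200,300)$ and the second definition, he computed the variances of the four longest runs to be $5.562$, $2.006$, $1.165$ and $0.809$, and suggested that this narrowing could help a test to discriminate.

Does the distribution always narrow as the rank grows? And does it always have a single peak? The exact formulas are alternating sums, from which neither property can be read off. This paper studies both questions.

The distribution theory of runs with fixed letter counts goes back to \citet{Mood} and \citet{Mosteller}. The closest results on shape concern other models. \citet{OR} proved that the number of compositions of an integer with a given largest part is unimodal in that part; there the number of parts is free and only the maximum is treated. Order statistics of an independent log-concave sample are log-concave, by \citet{HG} in the continuous case and by \citet{KKL}, following \citet{AAC}, in the discrete case. \citet{BKM} proved log-concavity for the ordered points of several discrete ensembles whose total is random, and pointed out that such results do not automatically survive fixing the total. As for width, it is classical that the longest run in coin tossing behaves like the integer part of a continuous variable, so that its variance oscillates with the length of the sequence \citep{GSW}; see \citet{Ott} for related oscillations in allocation problems. We know of no earlier comparison of the variances that is uniform in the rank and the composition.

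The main results are the following. Under the first definition the distribution is always log-concave, and hence unimodal (Theorem~\ref{Th:lc}). The variance can increase with the rank, but as $n\to\infty$ the largest increase over all compositions tends to $1/4$, the variance of a fair choice between two neighbouring integers (Theorem~\ref{Th:w1}). Under the second definition the constant is again $1/4$, provided that no letter fills more than a fixed fraction $\rho<1$ of the sequence (Theorem~\ref{Th:w2}). The shape is different: log-concavity can fail from the second longest run on, and unimodality from the seventh on (Theorem~\ref{Th:modes}).

The positive results rest on one device. We break ties by adding independent uniform variables, and show that the density $g$ of the resulting order statistic has a nonincreasing ratio $g(t+1)/g(t)$ (Theorem~\ref{Th:gen}). This gives log-concavity, and it also limits the effect of rounding on the variance.

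Throughout, a run is a maximal block of equal letters. There are $k$ letter types and $n_i\ge1$ elements of type $i$. We call $(n_1,\dots,n_k)$ the composition and put $n=\sum n_i$. All arrangements are equally likely. For a nonempty set $S$ of letter types and $m\ge0$, let $l_m^S$ be the length of the $(m+1)$-th longest run with letter in $S$, or $0$ if there is no such run. The first definition is $S=\{1\}$, written $l_m^{(1)}$. The second is $S=\{1,\dots,k\}$, written $l_m$. The failure of narrowing is measured by
\[
 \Delta^S=\max_{0\le m<m'}\bigl(\Var l^S_{m'}-\Var l^S_m\bigr),
\]
written $\Delta^{(1)}$ and $\Delta$ for the two definitions. We use $(x)_j$ for the falling factorial and $\Gamma_j$ for a sum of $j$ independent standard exponential variables.

Section~\ref{S:gen} develops the general method. Sections~\ref{S:first} and~\ref{S:second} treat the two definitions.

\section{A general method for order statistics with a prescribed total}\label{S:gen}

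A nonnegative sequence $a$ on $\mathbb Z$ is \emph{log-concave} if
\[
 a(i)a(i'+j)\le a(i+j)a(i')\qquad(i\le i',\ j\ge0).
\]
Equivalently, $a(i)^2\ge a(i-1)a(i+1)$ and $a$ has no internal zeros. For nonzero nonnegative sequences, write $a\preceq b$ if $a(i)b(j)\ge a(j)b(i)$ whenever $i<j$. This is the likelihood ratio order. It is transitive, and it orders the means of the normalized sequences. Convolution with a log-concave sequence preserves both log-concavity and $\preceq$ \citep{Karlin}. Put $\langle a,w\rangle=\sum_i a(i)w(i)$.

Call a family $(a_t)_{t\in\mathbb R}$ of nonzero, summable, log-concave sequences \emph{admissible} if
\begin{enumerate}
\item[(i)] $a_t\preceq a_{t'}$ for $t\le t'$;
\item[(ii)] $\langle a_{t+1},w\rangle/\langle a_t,w\rangle$ is nonincreasing in $t$ for every strictly positive, bounded, log-concave $w$.
\end{enumerate}
The first lemma uses the mechanism that makes log-concave variables negatively dependent given their sum \citep{Efron,JP}.

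\begin{lemma}\label{L:conv}
If $(a_t)$ and $(b_t)$ are admissible, so is $(a_t*b_t)$.
\end{lemma}

\begin{proof}
For (i), note that $a_t*b_t\preceq a_{t'}*b_t\preceq a_{t'}*b_{t'}$. For (ii), put $K(t,\tau)=\sum_{i,j}a_t(i)w(i+j)b_\tau(j)$, so that the ratio in question is
\begin{equation}\label{E:split}
 \frac{K(t+1,t)}{K(t,t)}\cdot\frac{K(t+1,t+1)}{K(t+1,t)} .
\end{equation}
The sequence $i\mapsto\sum_jw(i+j)b_\tau(j)$ is positive, bounded and log-concave. Hence $K(t+1,\tau)/K(t,\tau)$ is nonincreasing in $t$. The $2\times2$ minors of $a_t(i)$ and of $b_\tau(j)$ are nonnegative by (i), and those of $w(i+j)$ are nonpositive. By the Cauchy--Binet formula those of $K$ are nonpositive, so the same ratio is nonincreasing in $\tau$. Thus the first factor of \eqref{E:split} is nonincreasing. So is the second, by exchanging the two families.
\end{proof}

Let $f$ be strictly positive, summable and log-concave, and let $U$ be uniform on $[0,1)$. Define
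\[
 f_t^-(i)=f(i)P(i+U<t),\qquad f_t^+=f-f_t^-,\qquad f_t^0(i)=f(i)\mathbf 1\{i=\fl t\}.
\]

\begin{lemma}\label{L:three}
The families $(f_t^-)$, $(f_t^+)$ and $(f_t^0)$ are admissible.
\end{lemma}

\begin{proof}
Each member is the product of $f$ with a log-concave sequence. Let $t\le t'$ and $i<j$. If $f_t^-(j)>0$, then $f_t^-(i)=f_{t'}^-(i)$ and $f_{t'}^-(j)\ge f_t^-(j)$. If $f_{t'}^+(i)>0$, then $f_t^+(j)=f_{t'}^+(j)$ and $f_t^+(i)\ge f_{t'}^+(i)$. This proves (i) for the first two families, and it is clear for the third.

Put $\omega(y)=f(\fl y)w(\fl y)$. The ratio $\omega(y+1)/\omega(y)$ is nonincreasing, and
\[
 \langle f_t^-,w\rangle=\int_{-\infty}^t\omega,\qquad
 \langle f_t^+,w\rangle=\int_t^\infty\omega,\qquad
 \langle f_t^0,w\rangle=\omega(t).
\]
The ratios in (ii) are therefore the $\omega$-weighted averages of $\omega(y+1)/\omega(y)$ over $y<t$ and over $y>t$, and its value at $t$. All three are nonincreasing in $t$.
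\end{proof}

\begin{theorem}\label{Th:gen}
Let $f$ and $w$ be finitely supported log-concave sequences, and let $X=(X_1,\dots,X_B)$ have probabilities proportional to $w(x_1+\dots+x_B)\prod_if(x_i)$. Let $U_1,\dots,U_B$ be independent uniform variables on $[0,1)$, independent of $X$. For $0\le m<B$, the $(m+1)$-th largest of the $X_i+U_i$ has a density $g$ such that
\begin{equation}\label{E:R}
 g(t)\,g(t'+j)\le g(t+j)\,g(t')\qquad(t\le t',\ j=0,1,2,\dots).
\end{equation}
The $(m+1)$-th largest of the $X_i$ has a log-concave distribution.
\end{theorem}

\begin{proof}
Extend $f$ and $w$ beyond their supports by geometric tails of ratio $\delta$. For small $\delta>0$ they become strictly positive and remain summable and log-concave. Choosing the variable located at $t$ and the $m$ variables above it shows that
\[
 g(t)=\text{const}\cdot\bigl\langle f_t^0*(f_t^+)^{*m}*(f_t^-)^{*(B-m-1)},\,w\bigr\rangle .
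\]
By Lemmas~\ref{L:conv} and~\ref{L:three}, $g(t+1)/g(t)$ is nonincreasing, which gives \eqref{E:R}. As $\delta\downarrow0$ the density converges pointwise to that of the original model, so \eqref{E:R} persists.

The order statistic of $X$ is the integer part of that of $X+U$. Integrating \eqref{E:R} over $t\in[i,i+1)$ and $t'\in[i',i'+1)$, for integers $i<i'$, proves its log-concavity.
\end{proof}

A constant $w$ gives back the result of \citet{KKL} for independent samples with finite support. A point mass $w$ fixes the total. For example, $f(i)=1/i!$ on $\{0,\dots,N\}$ shows that every order statistic of the equiprobable multinomial distribution, including the maximum load, is log-concave.

Property \eqref{E:R}, which every log-concave density also has, controls rounding.

\begin{lemma}\label{L:round}
Let $Y$ have finite variance and a density satisfying \eqref{E:R}. Put $T=\fl Y$ and $\Theta=Y-T$. Then
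\begin{enumerate}
\item[(a)] $|\Cov(T,\chi(\Theta))|\le\sup|\chi|$ for every bounded $\chi$;
\item[(b)] $0\le-2\Cov(T,\Theta)\le\E|\Theta-\E\Theta|$;
\item[(c)] $\Var\fl Y\le\Var\fl{Y+Z}+1/4$ for every $Z$ independent of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\Theta=\theta$, the law of $T$ is proportional to $g_\theta(q)=g(q+\theta)$. For $0\le\theta<\theta'<1$, Eq.~\eqref{E:R} gives $g_{\theta+1}\preceq g_{\theta'}\preceq g_\theta$, and $g_{\theta+1}$ is $g_\theta$ shifted down by one. Thus $\E(T\mid\Theta=\theta)$ is nonincreasing and takes its values in an interval of length one. This yields (a) and (b).

For (c) it suffices to treat a constant $Z=z$, by conditioning. Then $\fl{Y+z}=T+\fl z+J$, where $J$ is an indicator depending only on $\Theta$. The same bound gives $\Cov(T,J)\ge-\Var J$. Hence $\Var(T+J)\ge\Var T-\Var J\ge\Var T-1/4$.
\end{proof}

\section{The first definition: runs of one letter type}\label{S:first}

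Put $N=n_1$ and $B=n-n_1+1$. The other letters leave $B$ gaps, counting the two ends. Let $X_i$ be the number of elements of type $1$ in gap $i$. Then $X$ is uniform on the nonnegative integer vectors with sum $N$. For $m<B$ its $(m+1)$-th largest entry is $l_m^{(1)}$, and $l_m^{(1)}=0$ for $m\ge B$.

\begin{theorem}\label{Th:lc}
For every composition and every $m\ge0$, the distribution of $l_m^{(1)}$ is log-concave. The same holds conditionally on the number of runs of letter $1$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{Th:gen} with $w$ the point mass at $N$ and $f$ the indicator of $\{0,\dots,N\}$. Given that there are $r$ runs, their lengths are uniform on the positive vectors with sum $N$, so we use $r$ variables and the indicator of $\{1,\dots,N\}$.
\end{proof}

We turn to the width. Exact narrowing fails even for short sequences: for the composition $(3,4)$, $\Var l_1^{(1)}=6/49$ and $\Var l_2^{(1)}=10/49$. We first treat the case in which none of the ranked letters fills almost the whole sequence. The lemma is stated for a general $S$, so that it also serves in Section~\ref{S:second}.

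\begin{lemma}\label{L:nondom}
Fix $\rho<1$. Consider a sequence of compositions and sets $S$ with $n\to\infty$ and $p=\max_{i\in S}n_i/n\le\rho$. Then $\limsup\Delta^S\le1/4$. If $p\to p_0>0$, then $\Delta^S\to1/4$.
\end{lemma}

\begin{proof}
Constants $C$ depend only on $\rho$, and $n$ is large. For $q\ge1$ let $W_q^i$ count the runs of letter $i$ of length at least $q$. Put $W_q=\sum_{i\in S}W_q^i$, $\nu_q^i=\E W_q^i$ and $\nu_q=\E W_q$. Then $l_m^S\ge q$ if and only if $W_q>m$.

\emph{Moments.} Let $r_i=W_1^i$ and $B_i=n-n_i+1$. Mark $c_i$ runs of letter $i$ of length at least $q$, and shorten each by $q-1$. With $c=\sum c_i$, this bijection gives
\begin{equation}\label{E:fact}
 \E\prod_i(W_q^i)_{c_i}=\frac{\prod_i(n_i)_{c_i(q-1)}}{(n)_{c(q-1)}}\;\E'\prod_i(r_i)_{c_i},
\end{equation}
where $\E'$ refers to the letter counts $n_i-c_i(q-1)$. The left side is zero if some $n_i<c_iq$. The low moments of the numbers of runs are \citep{Mood}
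\[
 \E(r_i)_c=\frac{(B_i)_c(n_i)_c}{(n)_c},\qquad
 \E r_ir_j=\frac{n_in_j}{(n)_2}\bigl[(n-n_i)(n-n_j)+n-1\bigr]\quad(i\ne j).
\]
Hence $\nu_q^i=B_i(n_i)_q/(n)_q$, which implies
\begin{equation}\label{E:decay}
 \nu_{q+1}\le p\,\nu_q,\qquad \nu_q\le n\rho^{q-1}.
\end{equation}
For $2q\le n$ we also get $\E(W_q^i)_2=(B_i)_2(n_i)_{2q}/(n)_{2q}\le(\nu_q^i)^2$ and, for $i\ne j$,
\[
 \E W_q^iW_q^j=\frac{(n_i)_q(n_j)_q}{(n)_{2q}}\bigl[(B_i-q)(B_j-q)+n-2q+1\bigr].
\]
If $n_i,n_j\ge q$, the bracket is at most $B_iB_j$, because $B_i,B_j>q$ and $B_i+B_j>n$. Therefore $\E(W_q)_2\le\nu_q^2(n)_q^2/(n)_{2q}$. When $\nu_q\ge1$, Eq.~\eqref{E:decay} gives $q=O(\log n)$ and
\[
 \Var W_q\le\nu_q+C\nu_q^2q^2/n\le C\nu_q .
\]

\emph{Tails.} Put $x_q=\nu_q/(m+1)$. The inequalities of Markov and Chebyshev give
\begin{align*}
 P(l_m^S\ge q)&\le x_q &&\text{for all } q\ge1,\\
 P(l_m^S\ge q)&\le C/(m+1) &&\text{if } x_q\le\rho^{1/3},\\
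 P(l_m^S< q)&\le C/((m+1)x_q) &&\text{if } x_q\ge\rho^{-1/3}.
\end{align*}
By \eqref{E:decay}, $l_m^S$ has exponential tails about the integer $\#\{q\ge1:x_q>1\}$, uniformly in $m$ and in the composition. Let $q^*$ be the least $q\ge1$ with $x_q<p^{-1/3}$. Then $x_{q^*+1}\le p^{2/3}$, and so
\[
 P\bigl(l_m^S\notin\{q^*-1,q^*\}\bigr)\le C\min\{p^{1/3},(m+1)^{-1}\}.
\]
Together with the tail bounds, this shows that $\Var l_m^S\le1/4+o(1)$ if $p\to0$ or $m\to\infty$. Passing to subsequences, it remains to prove the upper bound for fixed $m<m'$ and $p\to p_0>0$.

\emph{Fixed ranks.} Let $q_0=\#\{q\ge1:\nu_q>1\}$. Then $q_0\to\infty$ and $q_0=O(\log n)$. Take $q=q_0+j$ with $j$ fixed, and put $p_i=n_i/n$. Uniformly over $i\in S$ with $p_i\ge p_0/2$, we have $\nu_q^i\sim n(1-p_i)p_i^q$. For each $\delta\in(0,p_0)$, the letters with $p_i\le p_0-\delta$ contribute at most $n(p_0-\delta)^{q-1}=o(\nu_q)$. Thus $\nu_{q+1}/\nu_q\to p_0$. Along a subsequence, $\nu_{q_0+j}\to\gamma p_0^j$ for some $\gamma>0$ and all $j\in\mathbb Z$.

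At most $2/p_0$ letters have $p_i\ge p_0/2$. For those in $S$, the bounded variable $r_i/n-p_i(1-p_i)$ tends to zero in probability under the law of $\E'$, since the variance of $r_i$ is at most its mean. By \eqref{E:fact} and the method of moments, $W_{q_0+j}$ converges to a Poisson variable of mean $\gamma p_0^j$. Therefore $l_m^S-q_0$ converges in law to $\fl{Y_m}$, where
\[
 Y_m=\frac{\log(\gamma/\Gamma_{m+1})}{\log(1/p_0)}.
\]
The variances converge by the tail bounds. Now $\Gamma_{m+1}$ is distributed as $\Gamma_{m'+1}$ times an independent beta variable. So $Y_m$ is distributed as $Y_{m'}$ plus an independent variable. The density of $Y_{m'}$ is log-concave, and Lemma~\ref{L:round}(c) proves the upper bound.

\emph{Sharpness.} Take $m'+1=\lceil\gamma p_0^{-j}\rceil$ and $m+1=\lceil\gamma p_0^{1/2-j}\rceil$. As $j\to\infty$, $Y_{m'}+j\to0$ and $Y_m+j\to1/2$ in $L^2$. Also $P(Y_{m'}\ge-j)\to1/2$ by the central limit theorem. Hence $\Var\fl{Y_{m'}}\to1/4$ and $\Var\fl{Y_m}\to0$. Every subsequence has a further subsequence to which this applies, so $\liminf\Delta^S\ge1/4$.
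\end{proof}

When letter $1$ fills almost the whole sequence, the variances may be unbounded, and they must be compared to within $o(1)$. For this we realize $X$ as the Jefferson--D'Hondt apportionment of $N$ seats to exponential votes. The volumes of the regions leading to each apportionment were computed by \citet{DS}. We need the joint law of the apportionment and its divisor, so we give a direct derivation.

Let $\xi_1,\dots,\xi_B$ be independent standard exponential variables, and let $\Lambda$ be the $(N+1)$-th largest of the quotients $\xi_i/j$, $j\ge1$. Let $I$ be the index $i$ of that quotient. Define $X_i$ and $U_i^*\in(0,1]$ by
\[
 X_i=\lceil\xi_i/\Lambda\rceil-1,\qquad \xi_i/\Lambda=X_i+\phi(\Lambda,U_i^*),
\]
where $\phi(\lambda,\theta)=-\lambda^{-1}\log(1-\theta+\theta e^{-\lambda})$.

\begin{lemma}\label{L:div}
The vector $X$ is uniform on the nonnegative integer vectors with sum $N$, and $P(I=i\mid X)=(X_i+1)/(n+1)$. Given $(X,I)$, we have $U_I^*=1$, and the other $U_i^*$ are independent and uniform. The divisor $\Lambda$ is independent of $(X,I,U^*)$. It is distributed as a sum of independent exponential variables with rates $N+1,\dots,N+B$.
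\end{lemma}

\begin{proof}
Since $X_i$ counts the quotients $\xi_i/j$ above $\Lambda$, its sum is $N$. Up to null sets, $(X,I,\Lambda)=(x,i,\lambda)$ means that $\xi_i=\lambda(x_i+1)$ and $\lambda x_j<\xi_j<\lambda(x_j+1)$ for $j\ne i$. Its density in $\lambda$ is
\[
 (x_i+1)\,e^{-(N+1)\lambda}(1-e^{-\lambda})^{B-1}.
\]
The sum $\sum_i(x_i+1)=n+1$ does not depend on $x$. The factor in $\lambda$ is proportional to the density of the $(N+1)$-th largest of $N+B$ standard exponential variables, which has the stated representation \citep{Renyi}. Finally, the $\xi_j-\lambda x_j$, $j\ne i$, are conditionally independent exponential variables truncated to $(0,\lambda)$, and $\lambda\phi(\lambda,\cdot)$ is their quantile function.
\end{proof}

For $0\le m\le B$ define
\[
 \alpha_m=\sum_{j=m+1}^B\frac1j,\qquad \beta_m=\sum_{j=m+1}^B\frac1{j^2},\qquad h_s=\sum_{j=N+1}^{N+B}\frac1{j^s},
\]
and
\[
 v_m=\beta_m-\frac{\alpha_m^2}{B},\qquad V_m=\frac{v_m}{h_1^2+h_2},\qquad \eps=\frac BN,\qquad\eta=\frac{\log^2B}{B}.
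\]

\begin{proposition}\label{P:var}
Let $0\le m<B$ and $T=l_m^{(1)}$. Then $\alpha_m/h_1-1\le\E T\le\alpha_m/h_1$. Let $T+\Theta$ be the $(m+1)$-th largest of the $X_i+U_i$, as in Theorem~\ref{Th:gen}. If $2\le B\le N$, then, with an absolute implied constant,
\begin{equation}\label{E:var}
 \Var(T+\Theta)=V_m+O\bigl(N^{-1}\Var T+\eps+\eta\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Use Lemma~\ref{L:div}, with $U_i=U_i^*$ for $i\ne I$ and a fresh uniform variable $U_I$. Let $\xi_{(m)}$ be the $(m+1)$-th largest $\xi_i$. It has mean $\alpha_m$ and variance $\beta_m$. If $T+\Theta^*$ is the $(m+1)$-th largest $X_i+U_i^*$, then $\Theta\le\Theta^*\le1$ and
\[
 Y:=\xi_{(m)}/\Lambda=T+\phi(\Lambda,\Theta^*).
\]
Multiplying by $\Lambda$ and taking expectations gives the bounds on $\mu=\E T$.

Now let $2\le B\le N$, so that $\eps/2\le h_1\le\eps$. For $s=1,2$, write $\E_s$ and $\Var_s$ for the probability measure weighted by $\Lambda^s$. The weighting changes only the law of $\Lambda$. We compute $\Var_2Y$ in two ways.

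As a function of $\lambda$, $\lambda\phi(\lambda,\theta)$ has derivative $\theta$ at zero. Its second derivative is minus a Bernoulli variance, so it lies in $[-1/4,0]$. Hence $\phi$ is $\frac18$-Lipschitz in $\lambda$, and $|\phi(\lambda,\theta)-\theta|\le\lambda/8$. Also
\[
 h_1\le\E_1\Lambda\le\E_2\Lambda=h_1+\frac{2h_1h_2+2h_3}{h_1^2+h_2}\le h_1+\frac2N\le2\eps .
\]
The two weighted laws of $\Lambda$ are stochastically ordered, so $|\E_2Y-\E_1Y|\le1/(4N)$. Since $\E_1Y=\alpha_m/h_1$ and $\E_2Y^2=(\alpha_m^2+\beta_m)/(h_1^2+h_2)$, we obtain
\begin{equation}\label{E:first}
 \Var_2Y=\frac{\beta_m-\alpha_m^2h_2/h_1^2}{h_1^2+h_2}+O(\eta)=V_m+O(\eta).
\end{equation}
Here we used $\alpha_m\le1+\log B$ and $0\le h_2-h_1^2/B\le B^3/N^4$.

For the second computation we compare $\Theta^*$ with $\Theta$. Given $X$, suppose that $\tau$ entries equal $T$ and that $\Theta$ is the $j$-th smallest of their uniform variables. For $0<\theta<1$, the event $\Theta\le\theta<\Theta^*$ occurs exactly when $I$ is among these entries, $U_I\le\theta$, and just $j-1$ of the other $\tau-1$ uniform variables are at most $\theta$. Its conditional probability is
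\[
 \frac{(T+1)\theta}{n+1}\cdot\tau\binom{\tau-1}{j-1}\theta^{j-1}(1-\theta)^{\tau-j},
\]
and the second factor is the conditional density of $\Theta$. So for $\psi\in C^1[0,1]$,
\begin{equation}\label{E:star}
 \E\bigl(\psi(\Theta^*)\mid X\bigr)=\E\Bigl(\psi(\Theta)+\frac{T+1}{n+1}\,\Theta\psi'(\Theta)\Bigm|X\Bigr).
\end{equation}
In particular $\E(\Theta^*-\Theta)\le(\mu+1)/(n+1)=O(\eta)$. Consequently
\begin{equation}\label{E:close}
 \E|Y-T-\Theta|+\E_2|Y-T-\Theta|=O(\eps+\eta),
\end{equation}
and $\Var_2\phi(\Lambda,\Theta^*)=\Var\Theta+O(\eps+\eta)$.

Take $\psi(\theta)=\E_2\phi(\Lambda,\theta)$. Then $|\psi(\theta)-\theta|\le\eps$. Moreover $0\le\psi'\le\E_2e^\Lambda\le8$, because $\partial\phi/\partial\theta\le e^\lambda$, $\E e^\Lambda=1+\eps$, and weighting by $e^\Lambda$ lowers each rate in Lemma~\ref{L:div} by one. With $\chi(\theta)=\theta\psi'(\theta)$, Eq.~\eqref{E:star} gives
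\[
 \Cov(T,\psi(\Theta^*))=\Cov(T,\psi(\Theta))
 +\frac{\E[(T-\mu)^2\chi(\Theta)]+(\mu+1)\Cov(T,\chi(\Theta))}{n+1}.
\]
By Theorem~\ref{Th:gen} and Lemma~\ref{L:round}(a), the right side is $\Cov(T,\Theta)+O(N^{-1}\Var T+\eps+\eta)$. Substituting in
\[
 \Var_2Y=\Var T+2\Cov(T,\psi(\Theta^*))+\Var_2\phi(\Lambda,\Theta^*)
\]
and comparing with \eqref{E:first} proves \eqref{E:var}.
\end{proof}

\begin{theorem}\label{Th:w1}
As $n\to\infty$, the maximum of $\Delta^{(1)}$ over all compositions of length $n$, with any number of letter types, tends to $1/4$. Moreover, $\Delta^{(1)}\to1/4$ whenever $n\to\infty$ and $n_1/n$ has a limit in $(0,1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{L:nondom} and a subsequence argument, it remains to show that
\[
 \limsup\,(\Var T_{m'}-\Var T_m)\le1/4\quad\text{when }\eps\to0 .
\]
Here $T_m=l_m^{(1)}$, the ranks $m<m'$ may depend on $n$, and $\Theta_m$ is the fractional part of Proposition~\ref{P:var}. We pass to subsequences freely. If $m'\ge B$ then $T_{m'}=0$, and if $B=2$ then $T_0+T_1=N$. So assume $B\ge3$ and $m'<B$.

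\emph{The main term decreases.} For $0\le m<B$ and $s=m+1$,
\begin{equation}\label{E:gap}
 v_m-v_{m+1}=\frac1{s^2}\Bigl(1-\frac{1+2s\alpha_s}{B}\Bigr)\ge\frac1{100s^2}.
\end{equation}
For $B\ge4$ this follows from $s\alpha_s\le s\log(B/s)\le B/e$ and $1/4+2/e<0.99$. For $B=3$ the subtracted fractions are $8/9$, $7/9$ and $1/3$. Since $v_B=0$ and $v_{m+1}\le\beta_{m+1}\le1/s$, we get
\begin{equation}\label{E:gap2}
 \frac{\beta_m}{100}\le v_m\le\beta_m,\qquad
 V_m-V_{m'}\ge\max\Bigl\{\frac{V_m}{101B},\ \frac{N^2}{200B^4}\Bigr\}.
\end{equation}
Put $e_m=-2\Cov(T_m,\Theta_m)-\Var\Theta_m$, which is bounded by Lemma~\ref{L:round}(b). Proposition~\ref{P:var} says that
\[
 \Var T_m=\bigl(1+O(1/N)\bigr)V_m+e_m+O(\eps+\eta).
\]
As $B=o(N)$, Eq.~\eqref{E:gap2} absorbs the relative error, and for large $n$
\begin{equation}\label{E:diff}
 \Var T_{m'}-\Var T_m\le-\tfrac12(V_m-V_{m'})+e_{m'}-e_m+O(\eps+\eta).
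\end{equation}
We may therefore assume that $V_m-V_{m'}$ is bounded. Then $B\to\infty$ by \eqref{E:gap2}, and $\eta\to0$.

\emph{A continuous approximation.} Write $\xi_{(m)}/\Lambda=MD_m$, where
\[
 D_m=\frac{\xi_{(m)}}{\sum_i\xi_i},\qquad M=N+\sum_i\phi(\Lambda,U_i^*).
\]
Then $\bar M=\E M\sim N$. Conditioning on $\Lambda$ and using the Lipschitz bound gives $\Var M\le B/4+(B/8)^2h_2\le B$. By \citet{Renyi}, $\xi_{(m)}=\sum_{j>m}\zeta_j/j$ and $\sum\xi_i=\sum\zeta_j$, with independent standard exponential $\zeta_1,\dots,\zeta_B$. Thus
\begin{equation}\label{E:D}
 D_m-\frac{\alpha_m}B=\frac{\sum_jd_j(\zeta_j-1)}{\sum_j\zeta_j},\qquad
 d_j=\frac{\mathbf 1\{j>m\}}j-\frac{\alpha_m}B,
\end{equation}
where $\sum d_j=0$, $\sum d_j^2=v_m$ and $|d_j|\le1/(m+1)$. The variable $D_m$ is a nonconstant linear function of a uniform point of a simplex. So it has a log-concave density, mean $\alpha_m/B$ and variance $v_m/(B(B+1))$. It follows that $(M-\bar M)D_m=O_P(B^{-1/2}\log B)$. With \eqref{E:close} this gives
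\begin{equation}\label{E:approx}
 T_m+\Theta_m=\bar MD_m+o_P(1),\qquad \Var(\bar MD_m)\sim V_m,
\end{equation}
and likewise for $m'$. There are three cases.

\emph{Case 1: $V_{m'}\to0$.} By \eqref{E:var}, $\Var(T_{m'}+\Theta_{m'})\to0$. As $\Var\Theta_{m'}\le1/4$, we have $\Var T_{m'}\le1/4+o(1)$.

\emph{Case 2: $V_{m'}\to\infty$.} A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation. So the fractional parts of $\bar MD_m$ and $\bar MD_{m'}$ are asymptotically uniform. By \eqref{E:approx}, so are $\Theta_m$ and $\Theta_{m'}$. Lemma~\ref{L:round}(b) then places $e_m$ and $e_{m'}$ within $o(1)$ of the interval $[-1/12,\,1/6]$. Its length is $1/4$, and \eqref{E:diff} gives the claim.

\emph{Case 3: $V_m$ and $V_{m'}$ have finite positive limits.} Here $v_m\to0$, so $m\to\infty$ by \eqref{E:gap}. Suppose first that $B-m'\to\infty$. Then $(m+1)^2v_m\to\infty$ by \eqref{E:gap2}, and likewise for $m'$. Lindeberg's theorem applied to \eqref{E:D} shows that the centred variables $\bar MD_m$ and $\bar MD_{m'}$ have normal limits. The first limit has at least the variance of the second.

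Otherwise we may take $B-m'=j'$ constant. Since $v_m/v_{m'}$ is bounded, \eqref{E:gap2} allows us to take $B-m=j>j'$ constant too. In \eqref{E:D} the last $j$ coefficients are asymptotic to $1/B$, and the squares of the others sum to $O(B^{-3})$. The centred limits are then $\kappa(\Gamma_j-j)$ and $\kappa(\Gamma_{j'}-j')$, where $\kappa=\lim\bar M/B^2\in(0,\infty)$.

In both situations, after subtracting suitable integers, $T_m$ and $T_{m'}$ converge in law to $\fl{Y'+Z}$ and $\fl{Y'}$ respectively, where $Y'$ has a log-concave density and $Z$ is independent of $Y'$. A tight family of log-concave distributions has uniformly exponential tails, because its distribution and survival functions are log-concave. By Theorem~\ref{Th:lc} the variances therefore converge, and Lemma~\ref{L:round}(c) completes the proof.
\end{proof}

\section{The second definition: runs of all letter types}\label{S:second}

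If no letter fills almost the whole sequence, pooling the runs leaves the answer on width unchanged.

\begin{theorem}\label{Th:w2}
Fix $\rho\in(0,1)$. As $n\to\infty$, the maximum of $\Delta$ over all compositions of length $n$ with $\max_in_i\le\rho n$, with any number of letter types, tends to $1/4$. Moreover, $\Delta\to1/4$ whenever $n\to\infty$ and $\max_in_i/n$ has a limit in $(0,1)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{L:nondom} with $S=\{1,\dots,k\}$.
\end{proof}

In particular, for long sequences with the proportions $2:3$ of Kong's example, the variance is not monotone in $m$, and its largest increase tends to $1/4$.

Pooling does change the shape. An empty gap in one letter is a double run of the other, and this produces an excess of runs of length two.

\begin{theorem}\label{Th:modes}
Fix $m\ge1$, and let $k=2$ and $n_2=m+1$. For all sufficiently large $n_1$, the distribution of $l_m$ is not log-concave. If $m\ge6$, then for all sufficiently large $n_1$ it is not unimodal:
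\[
 P(l_m=2)>P(l_m=3)<P(l_m=4).
\]
\end{theorem}

\begin{proof}
Put $b=m+1$ and $K=\binom{b+1}2$. There are $b+1$ gaps, of which $b-1$ are internal. If $l_m\le4$, at least two gaps hold at most four elements. The arrangements with three or more such gaps number $O(N^{b-3})$. If we prescribe two gaps and their contents $x,y\le4$, and require more than four elements in each other gap, there are $(1+o(1))N^{b-2}/(b-2)!$ arrangements.

In each of these, exactly $m$ runs are longer than four. So $l_m=\max\{x,y,z\}$, where $z$ is the longest run of letter $2$. We have $z=1$ if no internal gap is empty, $z=3$ if two adjacent internal gaps are empty, and $z=2$ otherwise.

Let $A_q$ be the number of prescriptions giving $l_m=q$. For $q=2,3,4$, there are $(2q+1)K$ with $\max\{x,y\}=q$. The value $3$ also arises from $b-2$ pairs of adjacent empty internal gaps. The value $2$ also arises from $(b-1)b$ prescriptions with $\{x,y\}=\{0,1\}$, and from $K-1-(b-2)$ with $x=y=0$. Hence
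\[
 A_2=6K+(b-1)^2,\qquad A_3=7K+b-2,\qquad A_4=9K,
\]
and the three probabilities are asymptotically proportional to these numbers. Since $b-2\le K/5$, we have $A_3<A_4$ and
\[
 A_3^2\le(7.2K)^2<54K^2\le A_2A_4 .
\]
Finally, $A_2-A_3=(b-1)(b-6)/2$, which is positive for $m\ge6$.
\end{proof}

For $m=6$ the limiting proportions are $204:201:252$.

The dip is not confined to events of vanishing probability. Let $b=n_2=m+1\to\infty$ with $b^2/n_1\to\nu>0$, and let $Z_i$ count the gaps holding exactly $i$ elements. Any $j$ specified gaps have given bounded contents with probability asymptotic to $(b/n_1)^j$. By factorial moments, $Z_0,\dots,Z_4$ converge to independent Poisson variables of mean $\nu$. With probability tending to one, the empty gaps are internal and nonadjacent. In that case $l_m\le1$ means $Z_1\ge2$, while for $q\ge2$, $l_m\le q$ means $Z_0+\dots+Z_q\ge2$. With $G(x)=1-(1+x)e^{-x}$, the distribution function at $q=1,2,3,4$ therefore tends to
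\[
 G(\nu),\quad G(3\nu),\quad G(4\nu),\quad G(5\nu).
\]
For $\nu=0.15$ the limiting probabilities of the values $2$, $3$ and $4$ are, to three decimals, $0.065$, $0.046$ and $0.051$.

Two questions on the second definition are not settled here: whether $l_m$ is always unimodal for $m\le5$, and whether the restriction $\max_in_i\le\rho n$ can be removed from Theorem~\ref{Th:w2}.

\end{document}
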